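# From Pseudo-Transitions to Exploration: Reinforcement Learning with Least Squares Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We present PT-FQI, an algorithm for episodic reinforcement learning with a general function class that it accesses only through weighted least squares. As in Bayes-UCBVI of Tiapkin et al. (2022), optimism comes from pseudo-transitions. We place them at unlabeled states drawn from a prior $\mu$, which supplies no actions, rewards, next states or resets. In Markov decision processes of rank $d$ with *unknown features*, the regret of PT-FQI is $\tilde O(d^2H^5D\sqrt{ACT})$ against every policy whose state distributions are bounded by $C\mu$. Here $H$ is the horizon, $A$ the number of actions, $T$ the number of episodes and $D$ the metric entropy of the class. Neither the number of states nor the eluder dimension appears. We also prove that every least-squares agent either makes exponentially many oracle calls or has regret $\Omega(\min\{T,\sqrt{CT}\})$, on instances where an unrestricted agent pays only logarithmically in $C$. The coverage of the prior is therefore the price of exploring by regression. The main tool is an anti-concentration theorem for ensembles over an *arbitrary* function class, which shows that the variance of the ensemble can replace an inverse visit count.

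## 1 Introduction

A reinforcement learning (RL) agent has to discover rewarding behavior while it is being judged on the rewards it collects. For tabular Markov decision processes (MDPs) this problem is well understood. With rich observations, the computation that value-based agents can readily perform is regression. This paper asks when regression is enough to explore.

Our starting point is the work of Tiapkin et al. (2022). Their Bayes-UCBVI algorithm adds optimistic pseudo-transitions at *every* state-action pair, solves randomly weighted regressions, and backs up one optimistic value shared by all the fits. It is minimax optimal in tabular MDPs, and it was designed so that its ingredients still make sense with function approximation. Their deep variant, Bayes-UCBDQN, cannot enumerate the states, so it puts the pseudo-transitions at states that the agent has visited. It has no guarantee. This leaves two questions. Can an agent of this kind provably explore with a general function class? And where must the pseudo-transitions be placed?

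One line of work obtains $\sqrt T$ regret by *global optimism* (Dong et al., 2020; Jin et al., 2021; Xie et al., 2023). These algorithms handle low-rank MDPs with unknown features. They solve a constrained problem that couples all steps, and such problems can be intractable even for tabular classes (Dann et al., 2018).

A second line *learns a representation*. It uses likelihood maximization over models (Uehara et al., 2022), min-max optimization (Modi et al., 2024; Mhammedi et al., 2023), or regression on pairs of consecutive states (Misra et al., 2020). The resulting guarantees bound the sample complexity and do not give $\sqrt T$ regret.

A third line uses *regression alone* (Wang et al., 2020; Kong et al., 2021; Ishfaq et al., 2021; Foster et al., 2021). Its bounds involve the eluder dimension or a disagreement coefficient, which can be exponentially large when the features are unknown. Some such price is unavoidable: Golowich et al. (2024) showed that an oracle for realizable regression does not suffice for RL in block MDPs.

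We show that this obstacle disappears when the agent can sample *unlabeled states* from a distribution that covers a good policy. Such a distribution is the natural counterpart of the tabular prior of Bayes-UCBVI. It may be a generative model of observations, or a source of action-free demonstrations mixed with arbitrary junk. Our contributions are the following.

- We propose PT-FQI (fitted Q-iteration with pseudo-transitions). With polynomially many least-squares calls, it has $\sqrt T$ regret in low-rank MDPs and sublinear regret under coverability alone (Theorem 3.1). We know of no earlier $\sqrt T$ bound for low-rank MDPs with unknown features that uses only regression and is free of eluder-type quantities.
- We prove an anti-concentration theorem for ensembles (Theorem 3.2). It needs no linearity, convexity or density-ratio realizability.
- We prove a lower bound for all least-squares agents that matches the dependence on $C$ and $T$ up to logarithms (Theorem 4.1). In particular, pseudo-transitions taken from the agent's own replay buffer cannot give a generic guarantee.

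| Algorithm | Access to the function class | Guarantee |
|---|---|---|
| GOLF (Xie et al., 2023) | global optimism | $\sqrt T$ regret |
| Uehara et al. (2022) | likelihood and planning | sample complexity |
| Mhammedi et al. (2023) | min-max | sample complexity |
| Kong et al. (2021) | least squares | $\mathrm{poly}(\text{eluder dim.})\sqrt T$ regret |
| **PT-FQI (this paper)** | least squares, with a prior | $\sqrt{CT}$ regret |
| **Lower bound (this paper)** | least squares, with a prior | $\min\{T,\sqrt{CT}\}$ regret |

*Table 1: Low-rank MDPs with unknown features. Logarithms and factors polynomial in $d,H,A,D$ are omitted.*

## 2 Setting

We consider an episodic MDP with horizon $H$, a countable state space $\mathcal S$ and a set $\mathcal A$ of $A$ actions. The initial state has a fixed law. Transitions and rewards are unknown and may depend on the step. Rewards are random and nonnegative, and they sum to at most $1$ along every trajectory.

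**Policy & value functions.** Policies are Markov and may be randomized. We write $V_h^\pi$ for the value functions of $\pi$, $J(\pi)=\mathbb E V_1^\pi(s_1)$ for its return, and $p_h^\pi$ for the law of $s_h$ under $\pi$. The Bellman operator is
$$\mathcal T_hV(s,a)=\mathbb E[r_h+V(s_{h+1})\mid s_h=s,\ a_h=a].$$

**Function classes.** For each step we have a class $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,2]$. Throughout we make the closure assumption of Wang et al. (2020).

**Assumption 2.1.** For all $h$ and all $V:\mathcal S\to[0,1]$ we have $\mathcal T_hV\in\mathcal F_h$. Each $\mathcal F_h$ contains a $1/T$-net for the sup norm of size at most $e^D$, where $D\ge1$.

**Rank and coverability.** The MDP has *rank* $d$ if, for each $h$, the measures $\{p_h^\pi\}_\pi$ span a space of dimension at most $d$. It has *coverability* $C_{\rm cov}$ if there are probability measures $\tilde\mu_h$, unknown to the agent, with $p_h^\pi\le C_{\rm cov}\tilde\mu_h$ for all $\pi,h$.

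For example, take a linear MDP of dimension $d$, with the usual normalization, whose feature map is an unknown member of a finite set $\Phi$. It has rank $d$ and satisfies Assumption 2.1 with $D=\log|\Phi|+O(d\log(dT))$. A block MDP with $S$ latent states and decoder class $\Phi$ has rank $S$ and $D=\log|\Phi|+O(SA\log T)$.

**Learning problem.** The agent plays $T$ episodes, each from the initial law. It has two further resources.

1. A *least-squares oracle*. Given $h$ and finitely many tuples $(s_i,a_i,y_i,\lambda_i)$ with $y_i\in\mathbb R$ and $\lambda_i\ge0$, it returns a minimizer of $\sum_i\lambda_i(f(s_i,a_i)-y_i)^2$ over $\mathcal F_h$. The agent can evaluate the returned function.
2. Independent samples from a *prior* $\mu=(\mu_h)_{h\in[H]}$ on $\mathcal S$. The agent cannot move to these states.

The prior is arbitrary. Its coverage of a policy $\pi$ is
$$C_\pi=\inf\{C:\ p_h^\pi\le C\mu_h\text{ for all }h\}.$$

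**Regret.** If $\pi^t$ is the policy of episode $t$, the regret against $\pi$ is
$$\mathfrak R^T(\pi)=\sum_{t=1}^T\big(J(\pi)-J(\pi^t)\big).$$
For an optimal policy $\pi^\star$ this is the usual regret.

**Additional notation.** We write $\nu(\varphi)$ for the integral of $\varphi$ against a finite measure $\nu$. When an action rule $q(a|s)$ is fixed, we set
$$\langle g\rangle(s)=\sum_aq(a|s)\,g(s,a)^2 .$$
The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides powers of $\log(HT/\delta)$.

## 3 Algorithm

Fix $\delta\in(0,1)$ and a parameter $\kappa\ge\sqrt{AT}$. With large enough absolute constants $c_0,c_1$, set
$$L=\log(4HT/\delta),\qquad \beta=\lceil c_0(D+L)\rceil,\qquad \Lambda=c_1\beta L^2\kappa .$$
We assume $\beta\le T$, since otherwise our bounds exceed $T$.

The first component is an ensemble. All its heads use the same real data. Each head also receives pseudo-transitions of total weight one, with very optimistic or very pessimistic targets. The targets are scaled down at states where the earlier heads already disagree.

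> **Algorithm 1: Ensemble**
>
> **Input:** step $h$, data $(s_i,a_i,y_i)_{i\le n}$, action rule $q$, number of heads $B$.
>
> 1. Let $\ell(f)=\sum_i(f(s_i,a_i)-y_i)^2$ and $\hat f\in\arg\min_{\mathcal F_h}\ell$. Set $v_1\equiv4/B$ and $n_0=\beta B$.
> 2. For $b=1,\dots,B$:
>    - For $j\le n_0$, independently draw $\tilde s_j\sim\mu_h$, $\tilde a_j\sim q(\cdot|\tilde s_j)$ and a uniform sign $\epsilon_j$. Set $\tilde y_j=\epsilon_j\sqrt{\beta n_0/v_b(\tilde s_j)}$.
>    - Let $f_b$ minimize $\ell(f)+\frac1{n_0}\sum_j(f(\tilde s_j,\tilde a_j)-\tilde y_j)^2$ over $\mathcal F_h$.
>    - Set $v_{b+1}=v_b+\langle f_b-\hat f\rangle/B$.
> 3. Return $\hat f$ and the variance $v=v_{B+1}$.

The main algorithm proceeds in *sweeps*. A sweep computes optimistic values $\bar V_h$ and a policy $\bar\pi_h$ for $h=H,\dots,1$, and then plays $\bar\pi$. To collect data at step $h$ it replays earlier policies. These are stored, each with a number of episodes, in a list $\mathcal L_h$.

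Episodes are played in *blocks*. A block of type $h\in\{0,\dots,H\}$ plays one policy, which agrees with $\bar\pi$ after step $h$. Over its episodes the block sums the shortfall
$$Z=\bar V_{h+1}(s_{h+1})-\sum_{h'>h}r_{h'} .$$
As soon as this sum exceeds $3H\Lambda$, the block **aborts**. The pair formed by its policy and the number of episodes it has played is appended to $\mathcal L_{h+1},\dots,\mathcal L_H$, and a new sweep starts.

Within a step, each state $s$ carries a set $\mathcal A(s)$ of active actions and an interval $[U(s)-w(s),U(s)]$ for their values. The interval is halved whenever the ensemble variance at $s$ is small compared with its width. These functions are stored implicitly, through the fitted heads.

> **Algorithm 2: PT-FQI**
>
> Start with empty lists and $\bar V_{H+1}=0$. Let $k_0=\lceil\log_2\beta\rceil$ and $K=\lceil\log_2T\rceil$. Run the following sweep, restart it after each abort, and stop after $T$ episodes.
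>
> 1. For $h=H,\dots,1$:
>    - Set $U\equiv2$, $w\equiv2$ and $\mathcal A(\cdot)\equiv\mathcal A$.
>    - For each pass $k=k_0,\dots,K$:
>      - Let $q(\cdot|s)$ be uniform on $\mathcal A(s)$.
>      - For each $(\pi,m)\in\mathcal L_h$, play a block of type $h$ with $\lceil m2^{k-K}\rceil$ episodes. It follows $\pi$ before step $h$, $q$ at step $h$, and $\bar\pi$ afterwards.
>      - Run Ensemble with $B=2^k$ on the triples $(s_h,a_h,r_h+\bar V_{h+1}(s_{h+1}))$ of this pass, obtaining $\hat f$ and $v$.
>      - At each $s$ with $\kappa v(s)\le w(s)$, let $M=\max_{a\in\mathcal A(s)}\hat f(s,a)$ and update, in this order,
>        $$\mathcal A(s)\leftarrow\{a\in\mathcal A(s):\hat f(s,a)\ge M-w(s)/4\},$$
>        $$U(s)\leftarrow\text{the projection of }M+w(s)/8\text{ on }[U(s)-w(s)/2,\,U(s)],$$
>        $$w(s)\leftarrow w(s)/2 .$$
>    - Set $\bar V_h=\min(1,U)$, and let $\bar\pi_h(s)$ be the first action of $\mathcal A(s)$.
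> 2. Play $\bar\pi$ in a block of type $0$ of unlimited length.

### 3.1 Analysis

Our main result is proved in Appendix B and sketched in Section 3.2.

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, PT-FQI satisfies the following bounds for all policies $\pi$ simultaneously.*

*(i) If the MDP has rank $d$, then*
$$\mathfrak R^T(\pi)\lesssim\beta L^5d^2H^5\kappa+\beta L^2HAC_\pi T/\kappa .$$

*(ii) If the MDP has coverability $C_{\rm cov}$, whatever its rank, then*
$$\mathfrak R^T(\pi)=\tilde O\Big(H^3\beta\kappa+H^{11/3}(C_{\rm cov}T)^{2/3}(\beta\kappa)^{1/3}+\beta HAC_\pi T/\kappa\Big).$$

*In particular, let $C\ge1$ and $\kappa=\sqrt{ACT}$. Against every $\pi$ with $C_\pi\le C$, the regret is*
$$\tilde O\big(d^2H^5D\sqrt{ACT}\big)\ \text{ in case (i)},\qquad \tilde O\big(H^4D\,C_{\rm cov}^{2/3}\sqrt{AC}\;T^{5/6}\big)\ \text{ in case (ii)}.$$

The algorithm does not need to know $d$ or $C_{\rm cov}$. If $C$ is also unknown, the choice $\kappa=\sqrt{AT}$ still gives $\sqrt T$ regret in case (i), with a linear dependence on $C_\pi$.

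Only the comparator has to be covered. For example, suppose that $\mu_h$ gives weight $\alpha$ to the states of an expert and weight $1-\alpha$ to anything else. Then $C=1/\alpha$ suffices to compete with the expert. If the prior covers all policies, case (ii) applies with $\tilde\mu=\mu$, and no assumption on the rank is needed.

**Complexity.** A sweep makes $O(HT)$ oracle calls, each on $O(\beta T)$ points. There are always at most $T+1$ sweeps, and on the event of case (i) there are $O(dHL)$. The algorithm then uses $\tilde O(dH^2T)$ calls and $\tilde O(dH^2DT^2)$ unlabeled states. Computing $\mathcal A(s)$ or $\bar V_h(s)$ at one state takes $O(AT)$ evaluations of fitted functions.

**Model classes.** Every fit uses fresh data, collected after $\bar V_{h+1}$ has been fixed. The proof is therefore unchanged if $\mathcal F_h$ is allowed to depend on $V$ in Assumption 2.1. In particular, any finite class $\mathcal M$ of models that contains the true one qualifies, with $D=\max(1,\log|\mathcal M|)$. One regresses on the backups of $V$ under these models.

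**Comparison with Bayes-UCBDQN.** Both methods fit heads by weighted least squares on real transitions and pseudo-transitions, with one target shared by all heads. There are three main differences. Our pseudo-transitions are drawn from a prior, and Section 4 shows that this matters. Our heads are coupled through $v_b$. Finally, we aggregate the heads by their variance and eliminate actions, where Bayes-UCBDQN acts greedily on a quantile. Theorem 3.1 is not a guarantee for Bayes-UCBDQN itself.

### 3.2 Proof sketch

**Step 1. The ensemble variance acts as an inverse count.** The following result is proved in Appendix C.

**Theorem 3.2.** *Let $(s_i,a_i,y_i)_{i\le n}$ be independent, with $0\le n\le T$, $a_i\sim q(\cdot|s_i)$ and $y_i\in[0,2]$. Suppose that $\mathbb E[y_i|s_i,a_i]=f^\star(s_i,a_i)$ for some $f^\star\in\mathcal F_h$. Let $\nu$ be the sum of the laws of the $s_i$, and let $\beta\le B\le2T$. With probability at least $1-e^{-4L}$, the output of Ensemble and the error $e=f^\star-\hat f$ satisfy*
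$$\text{(a)}\ \ \nu(\langle e\rangle)\le\Gamma,\qquad\text{(b)}\ \ \nu(v-4/B)\le\Gamma,\qquad\text{(c)}\ \ \mu_h\big(\langle e\rangle/v\big)\le\Gamma,$$
*where $\Gamma=c_2\beta L$ and $c_2$ is an absolute constant.*

If $\nu$ had a positive density $N$ with respect to $\mu_h$, the inverse count $v=1/N$ would satisfy (b) and (c). The theorem produces a function with the same two properties. It estimates no density and assumes no relation between $\nu$ and $\mu_h$.

The coupling of the heads is the reason this works. In a nonconvex class, independent heads may all respond to the same region of the prior and overlook the region where $\hat f$ is wrong. Dividing by $v_b$ reduces the influence of a region once some heads have responded to it.

**Step 2. Optimism.** An interval is halved only where $\kappa v\le w$. By (c), wrong halvings cost $\tilde O(A\beta/\kappa)$ on average under $\mu_h$. Hence $\bar V_1$ is nearly optimistic for every covered policy. By (b), few of the replayed states are left with wide intervals. Over the replayed episodes, the Bellman errors and the cost of the exploratory actions both total at most $\Lambda$.

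**Step 3. Counting the aborts.** An aborted block has a large Bellman error at some step, while the earlier aborted blocks listed at that step have a small one in total. In rank $d$ this happens $O(dL)$ times per step. Beyond the slack in optimism, each block loses $O(H^2\Lambda)$. Summing over the blocks gives the theorem.

## 4 The price of least squares

We now show that the factor $\sqrt C$ cannot be removed. A *least-squares agent* knows $\mathcal S$, $\mathcal A$, $H$, $T$, the prior, and a set of names for the members of each $\mathcal F_h$. It learns about these functions only through queries. A query is either a call to the least-squares oracle or a request for a function by its name. The answer gives the name and the complete table of the function. The size of the data sets and all other computation are unrestricted. The expected regret of such an agent is $TJ(\pi^\star)$ minus its expected total reward.

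**Theorem 4.1.** *Let $H\ge2$, $C=2^{H-1}$, $N\ge(8H)^8$ and $T\ge1$. For every least-squares agent that makes at most $\sqrt N$ queries, there is an instance satisfying Assumption 2.1 with*
$$A=d=2,\qquad D\le\log N+6\log(T+1),\qquad C_\pi\le C\ \text{ for all }\pi,$$
*on which its expected regret is at least*
$$\tfrac1{16}\min\big\{T,\sqrt{CT\log N}\big\}.$$
*In this instance $\mu_h$ is the state distribution of the uniformly random policy.*

The proof is in Appendix D. Here $H=1+\log_2C$, so the upper bound of Theorem 3.1 matches this bound up to logarithms and a factor $\sqrt D$.

The obstruction is computational. These instances have constant coverability, so GOLF has regret $\tilde O(H\sqrt{DT})$ on them (Xie et al., 2023).

The theorem also applies to agents that use no prior. Consider any ensemble method that fits its heads by exact least squares, one step at a time, and takes its pseudo-transitions from its own buffer. This includes the corresponding idealizations of Bayes-UCBDQN and of bootstrapped DQN (Osband et al., 2016). Unless it makes more than $\sqrt N$ queries, such a method can have linear regret for $2^{H-1}$ episodes in an MDP of rank two.

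### 4.1 Related work

Other forms of side information have been studied. Kakade and Langford (2002) assume resets to a covering distribution, and Song et al. (2023) assume labeled transitions from one. Sun et al. (2019) and Song et al. (2024) learn from states alone. Without resets, their guarantees require the states to be generated by a policy, and their algorithms solve min-max problems. We need neither condition, although our closure assumption differs from their completeness assumptions. Amortila et al. (2024) use covering distributions together with models or realizable density ratios. Rohatgi and Foster (2025) study which regression oracles suffice with and without resets.

Artificial data for bootstrap exploration go back at least to Osband and Van Roy (2015). Li et al. (2023) and Vashishtha (2026) use unlabeled or synthetic data for exploration in deep RL. Cassel and Rosenberg (2026) analyze a bonus-free ensemble in tabular MDPs.

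Several ingredients of our proofs have precedents.

- Goldwasser et al. (2020) use repeated risk minimization on unlabeled test points to decide where a classifier should abstain.
- Random signs on synthetic points appear in smoothed online learning (Block et al., 2022; Haghtalab et al., 2022). Our logarithmic potential is in the spirit of Agarwal et al. (2014).
- Elimination at dyadic accuracies follows Auer (2002). Interrupting a policy when its Bellman error is detected, and counting the interruptions by rank, follow Jiang et al. (2017) and Dong et al. (2020).
- The lower bound uses the principle of Golowich et al. (2024) that the hidden dynamics should look the same under all open-loop policies. Our version allows exact minimization on arbitrary data and gives the rate in $C$ and $T$.

## 5 Conclusion

Pseudo-transitions and least squares suffice for $\sqrt T$ regret in low-rank MDPs with unknown features, provided that the pseudo-transitions cover a good policy. The dependence on the coverage is optimal, up to logarithms, among least-squares agents. Two questions remain.

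**Sharper and lighter algorithms.** We have not optimized the powers of $d$ and $H$, and a gap of $\sqrt D$ remains. PT-FQI is a theoretical construction that uses up to $2T$ heads, and we have not tested it empirically. We do not know how few heads and unlabeled states are enough.

**Weaker closure.** Global optimism needs only the backups of functions in the class to be realizable. It is open whether a prior makes least squares sufficient under that assumption.

# Appendix

## A Notation

The following objects refer to a fixed sweep. Those indexed by $k$ also refer to a fixed step $h$.

| Notation | Meaning |
|---|---|
| $\nu_h$ | the measure $\sum_{(\pi,m)\in\mathcal L_h}m\,p_h^\pi$ |
| $f_h^\star$ | the regression function $\mathcal T_h\bar V_{h+1}$ |
| $\mathcal A_k,U_k,w_k$ | values at the start of pass $k$; the index $K+1$ denotes final values |
| $\hat f_k,v_k,e_k$ | output of Ensemble in pass $k$, and $e_k=f_h^\star-\hat f_k$ |

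The lists do not change during a sweep, and $\mathcal L_h\subseteq\mathcal L_{h+1}$. Different entries of a list record disjoint sets of episodes, so $\nu_h(\mathcal S)\le T\le2^K$.

## B PT-FQI proofs

### B.1 Concentration events

Let $\mathcal G$ be the event on which both of the following hold.

1. Every call to Ensemble satisfies (a), (b) and (c) of Theorem 3.2, with $f^\star=f_h^\star$ and $\nu=\sum_{(\pi,m)\in\mathcal L_h}\lceil m2^{k-K}\rceil p_h^\pi$.
2. In every block and for every $m'$, the sum of the first $m'$ shortfalls is within $\Lambda$ of $m'z$. Here $z$ is the mean of $Z$ under the policy of the block.

**Lemma B.1.** $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* Condition on the history at the start of a pass. Then $\bar V_{h+1}$, $q$, and the policies and planned lengths of all its blocks are fixed. Draw in advance all the planned episodes, of which there are at most $T$, and the randomness of Ensemble.

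These episodes are independent, and $f_h^\star\in\mathcal F_h$ by Assumption 2.1. So the conclusion of Theorem 3.2 fails for them with probability at most $e^{-4L}$. If the pass is completed, its call to Ensemble is this one. There are at most $(T+1)H(K+1)\le4HT^2$ passes, so item 1 fails with probability at most $\delta/2$.

The shortfalls of a block, drawn in advance, are i.i.d. in $[-1,1]$. By Hoeffding's inequality, a given partial sum deviates by more than $\sqrt{2T\beta}\le\Lambda$ with probability at most $2e^{-\beta}$. A union bound over at most $T$ blocks and $T$ lengths gives item 2 with probability at least $1-\delta/2$. ∎

From now on we work on $\mathcal G$. The measure $\nu$ in item 1 dominates $2^{k-K}\nu_h$, and $B=2^k$. Hence every completed pass satisfies
$$2^{k-K}\nu_h(\langle e_k\rangle)\le\Gamma,\qquad 2^{k-K}\nu_h(v_k)\le\Gamma+4,\qquad \mu_h(\langle e_k\rangle/v_k)\le\Gamma .\tag{1}$$

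### B.2 Optimism

Fix a sweep and a step $h$. Say that pass $k$ *errs at* $s$ if it updates $s$ and $|e_k(s,a)|>w_k(s)/8$ for some $a\in\mathcal A_k(s)$.

If some pass before $k$ errs at $s$, let $j$ be the first one and put $u_{h,k}(s)=w_j(s)$. Otherwise put $u_{h,k}(s)=0$. Define
$$\rho_{h,k}=\max(u_{h,k},w_k)\in[0,2].$$
For a completed step, write $u_h=u_{h,K+1}$ and $\rho_h=\rho_{h,K+1}$.

**Lemma B.2.** *Let $k_0\le k\le K+1$, and suppose that the passes before $k$ are completed. For all $s$ and all $a\in\mathcal A_k(s)$, the three numbers*
$$\max_{a'\in\mathcal A}f_h^\star(s,a'),\qquad f_h^\star(s,a),\qquad U_k(s)$$
*lie in an interval of length $\rho_{h,k}(s)$. Moreover, $\max_{a'}f_h^\star(s,a')\le U_k(s)+u_{h,k}(s)$.*

*Proof.* Fix $s$ and let $I_k=[U_k-w_k,U_k]$. By construction, both $I_k$ and $\mathcal A_k$ decrease with $k$, and $\mathcal A_k$ is nonempty.

We claim that, if no pass before $k$ errs at $s$, then $\mathcal A_k$ contains a maximizer $a^\star$ of $f_h^\star(s,\cdot)$ and $f_h^\star(s,a)\in I_k$ for all $a\in\mathcal A_k$. This holds initially, and it is preserved by a pass that does not update $s$.

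Consider an update without error. Then
$$\hat f_k(s,a^\star)\ge f_h^\star(s,a^\star)-w_k/8\ge M-w_k/4,$$
so $a^\star$ stays active. Every action that stays active has its value in
$$I_k\cap[M-3w_k/8,\ M+w_k/8].$$
The second interval has length $w_k/2$, and $I_{k+1}$ is its nearest translate inside $I_k$. Thus $I_{k+1}$ contains the intersection, which proves the claim.

If no pass before $k$ errs, the lemma follows directly. Otherwise, apply the claim at the first erring pass $j$, and use $\mathcal A_k\subseteq\mathcal A_j$ and $U_k\in I_j$. ∎

**Lemma B.3.** *Under the same conditions,*
$$2^{k-K}\nu_h(\rho_{h,k})\le\Lambda,\qquad \mu_h(u_{h,k})\le\varepsilon:=64(K+1)A\Gamma/\kappa .$$
*In particular, a completed step satisfies $\nu_h(\rho_h)\le\Lambda$ and $\mu_h(u_h)\le\varepsilon$.*

*Proof.* Whether or not a state is updated, $w_{j+1}\le(w_j+\kappa v_j)/2$. Put $W_j=2^{j-K}\nu_h(w_j)$. By (1),
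$$W_{j+1}\le W_j+\kappa(\Gamma+4).$$
Also $W_{k_0}\le2^{k_0+1}\le4\beta$. Hence $W_k\lesssim L\Gamma\kappa$.

If pass $j$ errs at $s$, then $\langle e_j\rangle(s)\ge w_j(s)^2/(64A)$ and $w_j(s)\ge\kappa v_j(s)$. Therefore
$$u_{h,k}\le\frac{64A}{\kappa}\sum_{j<k}\frac{\langle e_j\rangle}{v_j}.$$
Integrating against $\mu_h$ and using (1) gives the second claim. Since $v_j\ge4/2^j$, (1) also gives
$$\nu_h(u_{h,k})\le\frac{16A}{\kappa}(K+1)2^K\Gamma\lesssim\frac{L\Gamma AT}{\kappa}\le L\Gamma\kappa .$$
Finally $2^{k-K}\nu_h(\rho_{h,k})\le W_k+2\nu_h(u_{h,k})\le\Lambda$ when $c_1$ is large enough. ∎

**Proposition B.4 (Optimism).** *Suppose that steps $h,\dots,H$ of the sweep are completed. For every policy $\pi$,*
$$p_h^\pi\big((V_h^\pi-\bar V_h)_+\big)\le\sum_{h'\ge h}p_{h'}^\pi(u_{h'}).$$
*In particular, if all steps are completed, then $\mathbb E\bar V_1(s_1)\ge J(\pi)-HC_\pi\varepsilon$.*

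*Proof.* The Bellman equation for $\pi$ gives
$$V_h^\pi(s)\le\max_af_h^\star(s,a)+\mathbb E_\pi\big[(V_{h+1}^\pi-\bar V_{h+1})_+(s_{h+1})\mid s_h=s\big].\tag{2}$$
By Lemma B.2, the maximum is at most $U_{K+1}(s)+u_h(s)$. Since $V_h^\pi\le1$, we have $(V_h^\pi-\bar V_h)_+=(V_h^\pi-U_{K+1})_+$. Integrate against $p_h^\pi$ and use backward induction. The last statement follows from $p_h^\pi\le C_\pi\mu_h$ and Lemma B.3. ∎

### B.3 Proof of Theorem 3.1

Fix a comparator $\pi^\circ$ with $C_{\pi^\circ}<\infty$, and put $J^\circ=J(\pi^\circ)-HC_{\pi^\circ}\varepsilon$. The *deficit* of a block that plays $\pi'$ for $m'$ episodes is $m'(J^\circ-J(\pi'))_+$.

**Lemma B.5.** *Every block has deficit at most $14H^2\Lambda$.*

*Proof.* The sum of the shortfalls in a block never exceeds $3H\Lambda+1$. On $\mathcal G$, its mean shortfall $z$ therefore satisfies $m'z\le5H\Lambda$. We show by induction on $h$ that a block of type $h$ has deficit at most $7H(h+1)\Lambda$.

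For type $0$, Proposition B.4 gives $J(\pi')=\mathbb E\bar V_1(s_1)-z\ge J^\circ-z$. So the deficit is at most $5H\Lambda$.

Now take a block of type $h\ge1$, played in pass $k$ for the entry $(\pi,m)\in\mathcal L_h$. The steps after $h$ are completed. By the definition of $z$,
$$J(\pi')=\mathbb E_{\pi'}\Big[\sum_{h'<h}r_{h'}+f_h^\star(s_h,a_h)\Big]-z .$$
The action $a_h$ is active, so $f_h^\star(s_h,a_h)\ge\max_af_h^\star(s_h,a)-\rho_{h,k}(s_h)$ by Lemma B.2. The policies $\pi'$ and $\pi$ agree before step $h$. Apply (2), then Proposition B.4 at step $h+1$, then $u_{h'}\le\rho_{h'}$. This gives
$$J(\pi')\ge J(\pi)-p_h^\pi(\rho_{h,k})-\sum_{h'>h}p_{h'}^\pi(\rho_{h'})-z .$$

We have $m'\le\lceil m2^{k-K}\rceil\le m$, and $(\pi,m)\in\mathcal L_{h'}$ for all $h'\ge h$. Lemma B.3 therefore gives
$$m'p_h^\pi(\rho_{h,k})\le\Lambda+2,\qquad m'p_{h'}^\pi(\rho_{h'})\le\Lambda\quad(h'>h).$$
Hence
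$$m'(J^\circ-J(\pi'))_+\le m(J^\circ-J(\pi))_++7H\Lambda .$$
The first term on the right is the deficit of the block that created the entry $(\pi,m)$. That block has type less than $h$, which completes the induction. ∎

**Lemma B.6.** *Let $R$ be the number of aborts. In rank $d$, we have $R\lesssim dHL$. With coverability $C_{\rm cov}\le T$, we have $R^3\lesssim HC_{\rm cov}TL/\Lambda$.*

*Proof.* Consider an aborted block of type $h$ that played $\pi'$ for $m'$ episodes. On $\mathcal G$, we have $m'z\ge2H\Lambda$. Since $\pi'$ follows $\bar\pi$ after step $h$, telescoping and Lemma B.2 give
$$z=\sum_{h'>h}p_{h'}^{\pi'}\Big(\bar V_{h'}-f_{h'}^\star\big(\cdot,\bar\pi_{h'}(\cdot)\big)\Big)\le\sum_{h'>h}p_{h'}^{\pi'}(\rho_{h'}).$$
So $m'p_{h'}^{\pi'}(\rho_{h'})\ge2\Lambda$ for some $h'>h$. Charge the abort to such a step $h'$.

All earlier aborts charged to $h'$ are entries of $\mathcal L_{h'}$, and $\nu_{h'}(\rho_{h'})\le\Lambda$ by Lemma B.3. The aborts charged to one step thus satisfy the hypotheses of Lemma E.1. Part (i) of that lemma gives the first claim.

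For the second claim, let $m_r$ be the length of the $r$-th aborted block. Part (ii), summed over the steps, gives
$$\sum_{r=1}^R\frac1{m_r}\lesssim\frac{HC_{\rm cov}L}{\Lambda}.$$
Blocks of type $H$ never abort, because their shortfall is zero. So every sweep that ends in an abort has completed step $H$, whose last pass plays $m$ episodes for each entry $(\pi,m)$. Hence $\sum_r(R-r+1)m_r\le T$. By the Cauchy–Schwarz inequality,
$$\tfrac49R^3\le\Big(\sum_{r=1}^R\sqrt{R-r+1}\Big)^2\le T\sum_{r=1}^R\frac1{m_r}.\qquad∎$$

*Proof of Theorem 3.1.* There are at most $R+1$ sweeps, each with at most $H(K+1)R+1$ blocks. By Lemma B.5,
$$\mathfrak R^T(\pi^\circ)\le THC_{\pi^\circ}\varepsilon+O\big((R+1)^2H^3L\Lambda\big).$$
Insert $\varepsilon\lesssim A\beta L^2/\kappa$, $\Lambda=c_1\beta L^2\kappa$ and Lemma B.6. In case (ii) we may assume $C_{\rm cov}\le T$, since otherwise the bound exceeds $T$. The event $\mathcal G$ does not depend on $\pi^\circ$, so the bounds hold for all comparators at once. ∎

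## C Anti-concentration for ensembles

We prove Theorem 3.2 using three standard inequalities.

- *Bernstein.* A sum of independent centered variables, bounded by $b$ in absolute value and with total variance $\sigma^2$, exceeds $\sigma\sqrt{2x}+2bx/3$ with probability at most $e^{-x}$.
- *Paley–Zygmund.* If $Y\ge0$, then $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.
- *Azuma–Hoeffding.* If each of $B$ adapted indicators has conditional mean at least $p$, their sum is at most $(p-x)B$ with probability at most $e^{-2Bx^2}$.

Put $g_b=f_b-\hat f$. Using the pseudo-transitions of head $b$, define
$$\|g\|_b^2=\mu_h\big(\langle g\rangle/v_b\big),\qquad \xi_b(g)=\sum_{j=1}^{n_0}\frac{\epsilon_j\,g(\tilde s_j,\tilde a_j)}{\sqrt{n_0v_b(\tilde s_j)}} .$$
Let $\mathcal H_b$ be generated by the real data and the heads before $b$. Suppose that $g$ is $\mathcal H_b$-measurable and $|g|\le2$. Given $\mathcal H_b$, the variable $\xi_b(g)$ is a sum of independent symmetric terms with total variance $\|g\|_b^2$. Each term is at most $\beta^{-1/2}$ in absolute value, because $n_0v_b\ge4\beta$.

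**Two uniform bounds.** For a fixed $f\in\mathcal F_h$, let
$$X_i=(f(s_i,a_i)-y_i)^2-(f^\star(s_i,a_i)-y_i)^2 .$$
Then $|X_i|\le4$, $\mathbb EX_i^2\le16\,\mathbb EX_i$ and $\sum_i\mathbb EX_i=\nu(\langle f-f^\star\rangle)$. Apply Bernstein's inequality with $x=\beta$ at each point of the net. Moving $f$ by $1/T$ changes $\ell(f)$ and $\nu(\langle f-f^\star\rangle)$ by at most $4$. So, except with probability $e^{D-\beta}$,
$$\ell(f)-\ell(f^\star)\ge\tfrac12\nu(\langle f-f^\star\rangle)-28\beta\qquad\text{for all }f\in\mathcal F_h.\tag{3}$$
Since $\ell(\hat f)\le\ell(f^\star)$, this gives $\nu(\langle e\rangle)\le56\beta$, which proves (a).

Next apply Bernstein's inequality to $\pm\xi_b(f-\hat f)$, given $\mathcal H_b$, at each point $f$ of the net. Moving $f$ by $1/T$ changes $\xi_b$ by at most $n_0/(2T\sqrt\beta)\le\sqrt\beta$, and changes $\|\cdot\|_b$ by at most $1$. So, except with probability $2Be^{D-\beta}$,
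$$|\xi_b(f-\hat f)|\le4\sqrt\beta\,\big(1+\|f-\hat f\|_b\big)\qquad\text{for all }f\in\mathcal F_h,\ b\le B.\tag{4}$$

**A potential bound.** At every state, $\langle g_b\rangle/(Bv_b)\le1$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{b=1}^B\frac{\langle g_b\rangle}{Bv_b}\le2\log\frac{v_{B+1}}{v_1}\le2\log(1+B)\le2L .$$
Integrating against $\mu_h$ gives the deterministic inequality
$$\frac1B\sum_{b=1}^B\|g_b\|_b^2\le2L.\tag{5}$$

**Optimality of the heads.** Up to a term that does not depend on $f$, the objective of head $b$ equals
$$\ell(f)-2\sqrt\beta\,\xi_b(f)+\frac1{n_0}\sum_jf(\tilde s_j,\tilde a_j)^2 .$$
The last term lies in $[0,4]$. Therefore
$$\ell(f_b)-\ell(f)\le4+2\sqrt\beta\,\xi_b(f_b-f)\qquad\text{for all }f\in\mathcal F_h.\tag{6}$$

**Proof of (b).** Take $f=\hat f$ in (6). Using $\ell(\hat f)\le\ell(f^\star)$, (3) and (4), we get
$$\nu(\langle f_b-f^\star\rangle)\lesssim\beta(1+\|g_b\|_b).$$
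Since $\nu(\langle e\rangle)\le56\beta$, the same bound holds for $\nu(\langle g_b\rangle)$. By (5) and the Cauchy–Schwarz inequality,
$$\nu(v-4/B)=\frac1B\sum_b\nu(\langle g_b\rangle)\lesssim\beta\sqrt L .$$

**Proof of (c).** Take $f=f^\star$ in (6), and note that $f_b-f^\star=g_b-e$. By (3), the left side of (6) is at least $-28\beta$. Together with (4), this gives
$$\xi_b(e)\le\xi_b(g_b)+16\sqrt\beta\le20\sqrt\beta\,(1+\|g_b\|_b).\tag{7}$$

Call head $b$ *successful* if $\|e\|_b<1$ or $\xi_b(e)\ge\|e\|_b/\sqrt2$. The function $e$ is $\mathcal H_b$-measurable. When $\|e\|_b\ge1$,
$$\mathbb E[\xi_b(e)^4\mid\mathcal H_b]\le3\|e\|_b^4+\beta^{-1}\|e\|_b^2\le4\|e\|_b^4 .$$
By the Paley–Zygmund inequality and symmetry, each head is successful with conditional probability at least $1/32$. By the Azuma–Hoeffding inequality, more than $B/64$ heads are successful, except with probability $e^{-B/2048}$.

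By (5), fewer than $B/64$ heads have $\|g_b\|_b^2>128L$. So some successful head $b$ has $\|g_b\|_b^2\le128L$. For this head, (7) gives $\|e\|_b^2\lesssim\beta L$. Since $v\ge v_b$,
$$\mu_h(\langle e\rangle/v)\le\|e\|_b^2\lesssim\beta L .$$

The total failure probability is at most $(1+4T)e^{D-\beta}+e^{-\beta/2048}$. This is at most $e^{-4L}$ when $c_0$ is large enough. ∎

## D Proof of Theorem 4.1

We draw an instance at random and bound the regret on average over this draw.

**The instance.** Let $G=\mathbb Z/2^H\mathbb Z$, $\mathcal A=\{0,1\}$ and $\mathcal S=[8HT^2]\times G$. We call the first coordinate of a state its *address*. For each $h$, fix a map $\chi_h:G\to\{0,1,\bot\}$ that takes each of the values $0$ and $1$ on a fraction $2^{-h}$ of $G$.

Draw independent uniformly random functions $\sigma_{h,i}:[8HT^2]\to G$ for $h\in[H]$ and $i\in[N]$. Define the decoders and classes
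$$\phi_{h,i}(\alpha,\omega)=\chi_h\big(\omega+\sigma_{h,i}(\alpha)\big),$$
$$\mathcal F_h=\big\{(s,a)\mapsto g(\phi_{h,i}(s),a):\ i\in[N],\ g:\{0,1,\bot\}\times\mathcal A\to[0,2]\big\}.$$
The name of a function is the pair $(i,g)$. The oracle returns the smallest index $i$ among the minimizers. It chooses $g$ by a fixed rule that depends only on the data and on $\phi_{h,i}$.

Draw independent uniform indices $i_1,\dots,i_H\in[N]$. The hidden state $x_1$ is a uniform bit. If $a_h=x_h$, then $x_{h+1}$ is a new uniform bit, and otherwise $x_{h+1}=\bot$. The observed state is
$$s_h=\big(\alpha,\ j-\sigma_{h,i_h}(\alpha)\big),$$
where $\alpha$ is a uniform address and $j$ is uniform on $\chi_h^{-1}(x_h)$. The only reward comes at step $H$. It is Bernoulli with mean $\frac12+\eta\mathbf 1\{x_H\ne\bot\}$, where
$$\eta=\min\Big\{\tfrac12,\ \sqrt{\tfrac{C\log N}{16T}}\Big\}.$$

Since $\phi_{h,i_h}(s_h)=x_h$, this is an MDP. It satisfies Assumption 2.1 with the stated $D$, and $J(\pi^\star)=\frac12+\eta$.

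Each $p_h^\pi$ is a mixture of two fixed laws, those of $s_h$ given $x_h\ne\bot$ and given $x_h=\bot$. So the rank is $2$. Let $\mu_h$ be uniform on $\mathcal S$. It is the mixture with weight $2^{1-h}$ on the first law, which is the law of $s_h$ under uniform actions. Hence $C_\pi\le C$ for all $\pi$.

**The censored run.** Draw the addresses of all episodes in advance. With probability at least $7/8$, no address is repeated at the same step. Condition on such addresses.

In the *censored run*, the oracle for step $h$ minimizes only over $i\ne i_h$, and a request for a function with index $i_h$ receives a fixed dummy answer. The limit of $\sqrt N$ queries is still enforced. Let $E_h$ be the event that, in the censored run, some query at step $h$ requests the index $i_h$ or would have been answered with $i_h$ by the true oracle. Outside $\bigcup_hE_h$, the true and censored runs coincide.

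In the censored run, each value $\sigma_{h,i_h}(\alpha)$ enters the agent's view at most once, through the second coordinate of one state. That coordinate is therefore uniform, and independent of the hidden state and of the earlier view. So each action matches the current hidden bit with probability $1/2$. Each episode has $x_H\ne\bot$ with probability $1/C\le1/2$.

**A change of measure.** Fix $h$. Consider the indices, all functions $\sigma_{h',i}$ with $i\neq i_{h'}$, the function $\sigma_{h,i_h}$, and the agent's view in the censored run, including its internal randomness. These variables determine $E_h$. Let $\mathsf P$ be their joint law. Let $\mathsf P_0$ be their law when all second coordinates are uniform and all final rewards are fair coins, independently of everything else.

Under $\mathsf P_0$, consider also the run in which step $h$ is not censored. It agrees with the censored run up to the first query that triggers $E_h$. In this run $i_h$ is independent of the view, and each query involves one index. Thus
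$$\mathsf P_0(E_h)\le\sqrt N/N=N^{-1/2}.$$

Under $\mathsf P$, the second coordinates remain uniform given the earlier view and $\sigma_{h,i_h}$. At steps other than $h$, this follows from the argument above. At step $h$, it holds because $x_h$ equals each bit with probability $2^{-h}$, whatever the earlier actions were.

So $\mathsf P$ and $\mathsf P_0$ differ only in the conditional law of the rewards. Under $\mathsf P$, the reward $r^t$ of episode $t$ has conditional mean $\frac12+\eta\gamma_t$, where
$$\gamma_t=\begin{cases}2^{-(H-1-h)}\,\mathbf 1\{\phi_{h,i_h}(s_h^t)=a_h^t\},&h<H,\\[2pt] \mathbf 1\{\phi_{H,i_H}(s_H^t)\ne\bot\},&h=H.\end{cases}$$
Therefore
$$\frac{d\mathsf P}{d\mathsf P_0}=\prod_{t=1}^T\big(1+2\eta\gamma_t(2r^t-1)\big).$$

Under $\mathsf P_0$, the value of $\sigma_{h,i_h}$ at the address of episode $t$ is independent of the view and of $\gamma_1,\dots,\gamma_{t-1}$. Given these, $\gamma_t\in[0,1]$ has mean $1/C$. Since $r^t$ is a fair coin, the square of the $t$-th factor has mean at most $1+4\eta^2/C$ given the earlier factors. The Cauchy–Schwarz inequality now gives
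$$\mathsf P(E_h)\le\big(N^{-1/2}e^{4\eta^2T/C}\big)^{1/2}\le N^{-1/8}\le\frac1{8H}.$$

**Conclusion.** Add the probability of a repeated address and the probabilities of the events $E_h$. In the true run, each episode has $x_H\ne\bot$ with probability at most $\frac12+\frac18+\frac18$. The regret, averaged over the instance, is thus at least
$$\frac{\eta T}4\ge\frac1{16}\min\big\{T,\sqrt{CT\log N}\big\}.$$
Some instance has expected regret at least this average. ∎

## E Technical lemma

Part (i) below is the usual determinant argument. Part (ii) is a doubling form of the coverability potential of Xie et al. (2023).

**Lemma E.1.** *Let $p_1,\dots,p_R$ be probability measures, and let $m_1,\dots,m_R$ be positive integers with sum at most $T$. Let $\varphi_r:\mathcal S\to[0,2]$ and $\Lambda\ge4$. Suppose that for every $r$,*
$$m_rp_r(\varphi_r)\ge2\Lambda,\qquad\sum_{\tau<r}m_\tau p_\tau(\varphi_r)\le\Lambda .$$

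*(i) If the $p_r$ span a space of dimension at most $d$, then $R\le d\log(1+4T^3)$.*

*(ii) If $p_r\le C_{\rm cov}\tilde\mu$ for all $r$ and some probability measure $\tilde\mu$, then*
$$\sum_{r=1}^R\frac1{m_r}\le\frac{4C_{\rm cov}\log_2(1+C_{\rm cov}T)}{\Lambda}.$$

*Proof.* (i) Let $d'\le\min(d,T)$ be the dimension of the span. Among the $p_r$, choose a basis of maximal absolute determinant. By Cramer's rule, each $p_r$ has coordinates in $[-1,1]$ in this basis.

Let $\theta_r$ be the coordinate vector of $m_rp_r$. Let $x_r\in[0,2]^{d'}$ list the integrals of $\varphi_r$ against the basis measures. Then $\theta_\tau^\top x_r=m_\tau p_\tau(\varphi_r)\ge0$. Put
$$\Sigma_r=\frac{I}{4d'}+\sum_{\tau<r}\theta_\tau\theta_\tau^\top .$$
We have $x_r^\top\Sigma_rx_r\le1+\Lambda^2\le2\Lambda^2$ and $\theta_r^\top x_r\ge2\Lambda$. By the Cauchy–Schwarz inequality, $\theta_r^\top\Sigma_r^{-1}\theta_r\ge2$. Hence $\det\Sigma_{r+1}\ge3\det\Sigma_r$.

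Since $\sum_r\|\theta_r\|^2\le d'T^2$, bounding the determinant by the trace gives
$$3^R\le\frac{\det\Sigma_{R+1}}{\det\Sigma_1}\le(1+4d'T^2)^{d'},$$
which proves (i).

(ii) Let $n_r=\tilde\mu+\sum_{\tau\le r}m_\tau p_\tau$ and $S_r=\{s:m_rp_r(s)>n_{r-1}(s)\}$. Then
$$2\Lambda\le m_rp_r(\varphi_r)\le n_{r-1}(\varphi_r)+2m_rp_r(S_r)\le2+\Lambda+2m_rC_{\rm cov}\,\tilde\mu(S_r).$$
Hence $\tilde\mu(S_r)\ge\Lambda/(4m_rC_{\rm cov})$.

On $S_r$ we have $n_r>2n_{r-1}$, and everywhere $\tilde\mu\le n_r\le(1+C_{\rm cov}T)\tilde\mu$. So each state belongs to at most $\log_2(1+C_{\rm cov}T)$ of the sets $S_r$. Summing the lower bound on $\tilde\mu(S_r)$ over $r$ proves (ii). ∎
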